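\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Error Bounds for\\ Low-rank Distributional Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main error bound of Wang and Wong for completing a matrix of probability distributions from samples on a random subset of its entries. A Gaussian projection reduces the central sampling inequality from Hilbert-space entries to real entries. For real entries, we keep the nuclear norm inside the supremum of the empirical process, after which a first-moment bound suffices. Neither Talagrand's concentration inequality nor a peeling argument is needed. The proof uses weaker assumptions, has explicit constants, and removes the additive remainder from the original bound. It also yields the fast rate for targets of exactly low multilinear rank.
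\end{abstract}

\section{Introduction}

Matrix completion seeks to estimate a large matrix from noisy observations of a few of its entries. For real matrices of approximately low rank, least squares with a nuclear-norm penalty is well understood \citep{nw,klopp}. In some applications, however, an entry is a whole distribution, such as that of the daily traffic between two locations. \citet{feitelberg} treated this problem by nearest neighbors in Wasserstein space. \citet{ww} embedded the distributions in a reproducing kernel Hilbert space (RKHS) and penalized the nuclear norms of the three unfoldings of the resulting tensor. Their main result, Theorem~5.5, shows that this estimator attains the classical rate although each entry is infinite-dimensional. Their Theorem~5.6 gives a faster rate when the rank is exactly low.

The only earlier argument we know for these bounds is the original one, which rests on two lemmas. The first controls the noise by treating the diagonal and off-diagonal parts of a Gram matrix separately. The second compares the error on the observed entries with the error on all entries. Its proof expands squared Hilbert norms along a singular value decomposition, estimates the square and cross terms by symmetrization, contraction and an imported spectral bound, applies Talagrand's concentration inequality, and peels over dyadic shells. Concentration followed by peeling is also the usual route for real entries \citep{nw,klopp}. In that setting, \citet{liuweng} make the remainder term negligible through a different peeling scheme. They also remove a logarithmic factor, which we do not attempt.

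Our proof replaces this machinery by two observations. First, a sampling inequality for the truncated square $\min\{x^2,1\}$ can hold for \emph{all} real matrices, with no bound on their entries. We may therefore apply it to a Gaussian projection of a Hilbert-valued matrix and average. No cross terms arise, and the dimension of the RKHS plays no role. Second, if the nuclear norm is subtracted inside the supremum, then the linear process left after contraction has supremum exactly zero unless a random sign matrix has large operator norm. Markov's inequality then handles all scales at once. One spectral lemma covers both this sign matrix and the noise. The only nontrivial results imported for the main theorem are the matrix Chernoff bound and the bounded differences inequality.

The individual devices are known. Gaussian averaging as a passage from scalars to Hilbert spaces goes back to \citet{mz}, and truncation for lower bounds is in the spirit of \citet{mendelson}. Offset Rademacher processes were used for localization by \citet{liang}. Contraction in the presence of an additive term is the argument of \citet{lt} and \citet{meir}, which we reproduce. The spectral lemma follows the treatment of independent columns in \citet{rudelson} and \citet{tropp}. For the fast rate we use Mirsky's inequality as in \citet{oymak}.

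We recover Theorem~5.5 of \citet{ww} in full, together with the final rate of their Theorem~5.6. The first display of the latter theorem is false as printed. We prove a corrected version and give a counterexample in Remark~\ref{rem:min}.

\section{Problem Setup}

Let $K$ be a measurable kernel on $\mathcal X$ with separable RKHS $\calH$. For $i\le m_1$ and $j\le m_2$, let $\rho^*_{ij}$ be a distribution on $\mathcal X$. The target is the matrix $\mu^*\in\calH^{m_1\times m_2}$ of kernel mean embeddings. An indicator $T_{ij}\in\{0,1\}$ records whether we see the samples $X^{(ij)}_1,\dots,X^{(ij)}_{N_{ij}}$ from $\rho^*_{ij}$, where $N_{ij}\ge1$. The true and empirical embeddings are
\[
\mu^*_{ij}=\EE_{X\sim\rho^*_{ij}}K(X,\cdot),
\qquad
Y_{ij}=\frac1{N_{ij}}\sum_{l=1}^{N_{ij}}K(X^{(ij)}_l,\cdot).
\]
For $A,A'\in\calH^{m_1\times m_2}$, write
\[
\langle A,A'\rangle=\sum_{i,j}\langle A_{ij},A'_{ij}\rangle_\calH,
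\qquad
\|A\|_F^2=\sum_{i,j}\|A_{ij}\|_\calH^2,
\qquad
\|A\|_T^2=\sum_{i,j}T_{ij}\|A_{ij}\|_\calH^2 .
\]

\section{Low Rank Modeling}

We use the unfoldings of \citet{ww}, written directly as operators.

\begin{definition}
The unfoldings of $A\in\calH^{m_1\times m_2}$ are
\begin{align*}
A_{(1)}&:\calH^{m_2}\to\RR^{m_1}, & (A_{(1)}f)_i&=\textstyle\sum_j\langle A_{ij},f_j\rangle_\calH,\\
A_{(2)}&:\calH^{m_1}\to\RR^{m_2}, & (A_{(2)}f)_j&=\textstyle\sum_i\langle A_{ij},f_i\rangle_\calH,\\
A_{(3)}&:\RR^{m_1\times m_2}\to\calH, & A_{(3)}B&=\textstyle\sum_{i,j}B_{ij}A_{ij}.
\end{align*}
Their three ranks form the multilinear rank of $A$.
\end{definition}

The entries of finitely many such matrices span a finite-dimensional subspace of $\calH$. In an orthonormal basis of that subspace, each unfolding is an ordinary matrix with Frobenius norm $\|A\|_F$. We denote its singular values by $s_1\ge s_2\ge\cdots$, its operator norm by $\|\cdot\|$, and its nuclear norm by $\|\cdot\|_*$. Trace duality gives $\langle A,A'\rangle\le\|A_{(k)}\|\,\|A'_{(k)}\|_*$ for each $k$.

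\section{Estimation}

Fix $\alpha,\lambda>0$ and positive weights with $\beta_1+\beta_2+\beta_3=1$, and put $\lambda_k=\lambda\beta_k$. The estimator $\hat\mu$ of \citet{ww} minimizes
\[
Q(\mu)=\frac{\|\mu-Y\|_T^2}{m_1m_2}+\sum_{k=1}^3\lambda_k\|\mu_{(k)}\|_*
\qquad\text{subject to}\qquad
\max_{i,j}\|\mu_{ij}\|_\calH\le\alpha .
\]
Projecting every entry onto the span of the observed $Y_{ij}$ preserves the constraint and does not increase $Q$, so a minimizer exists by compactness. We use only that $\hat\mu$ is feasible and that $Q(\hat\mu)\le Q(\mu^*)$.

\section{Theoretical Guarantees}

Let $m=\min\{m_1,m_2\}$, $M=\max\{m_1,m_2\}$ and $d=m_1+m_2$. Let $N$ be the smallest $N_{ij}$ with $T_{ij}=1$, and set $N=1$ if nothing is observed. Write $\pi_{ij}=\Pr(T_{ij}=1)$, and let $\pi_L$ and $\pi_U$ be the smallest and largest of these probabilities.

\begin{assumption}\label{ass:kernel}
$K(x,x)\le C_K$ for all $x\in\mathcal X$, where $C_K>0$ is a constant.
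\end{assumption}

\begin{assumption}\label{ass:data}
The indicators $T_{ij}$ and the samples $X^{(ij)}_l\sim\rho^*_{ij}$ are mutually independent, and $\pi_L>0$.
\end{assumption}

\begin{assumption}\label{ass:missing}
$\pi_UM\ge\log d$.
\end{assumption}

\begin{assumption}\label{ass:sup}
$\|\mu^*_{ij}\|_\calH\le\alpha$ for all $i,j$.
\end{assumption}

Only Assumption~\ref{ass:missing} differs from \citet{ww}, who require that $\pi_U/\pi_L$ be bounded and that $\pi_L^{-1}=o(m/\log d)$. Their condition implies ours for all large $d$. The remaining values of $d$ are covered by enlarging the constant $\kappa$ below. Their reference level for the penalty is
\[
\lambda_0=\frac{\sqrt{M\pi_U\log d}}{m_1m_2}\max\bigl\{\Delta_N\sqrt{\log d},\,\alpha\bigr\},
\qquad
\Delta_N=\frac{C_K}{N}+\sqrt{\frac{\log d}{N}} .
\]
Their tuning condition $(\lambda_1+\lambda_2)^{-1}=O(\lambda_0^{-1})$ says that
\begin{equation}\label{eq:tuning}
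\lambda_1+\lambda_2\ge c\lambda_0
\end{equation}
for a constant $c>0$. We allow every $c>0$, and set
\[
\theta=\max\{1,200/c\},\qquad
\kappa=\max\bigl\{3,\exp(120\sqrt{C_K}/c)\bigr\}.
\]
Thus $\theta=1$ and $\kappa=3$ once $c$ is large. Constants hidden in $\lesssim$ depend only on those hidden in $\asymp$.

The main theorem makes no assumption on the rank.

\begin{theorem}\label{thm:approx}
Under Assumptions~\ref{ass:kernel}--\ref{ass:sup} and \eqref{eq:tuning}, with probability at least $1-\kappa/d$,
\begin{equation}\label{eq:slow}
\frac{\|\hat\mu-\mu^*\|_F^2}{m_1m_2}
\le\frac{4\theta\lambda}{\pi_L}\sum_{k=1}^3\beta_k\|\mu^*_{(k)}\|_* .
\end{equation}
In particular, if $\lambda_1,\lambda_2\asymp\lambda_0$, then on the same event
\[
\frac{\|\hat\mu-\mu^*\|_F^2}{m_1m_2}\lesssim
\max\bigl\{\alpha,\Delta_N\sqrt{\log d}\bigr\}
\sqrt{\frac{\pi_U\log d}{\pi_L^2m}}\,
\frac{\|\mu^*_{(1)}\|_*+\|\mu^*_{(2)}\|_*}{\sqrt{m_1m_2}}
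+\frac{\lambda_3}{\pi_L}\|\mu^*_{(3)}\|_* .
\]
\end{theorem}

These are the two conclusions of \citet[Theorem~5.5]{ww}, without the additional term
\[
\mathcal R=(2\alpha)^2\sqrt{\frac{\pi_U\log d}{\pi_L^2m_1m_2}}
\]
that appears there. Exact low rank gives a faster rate.

\begin{theorem}\label{thm:low}
In the setting of Theorem~\ref{thm:approx}, let $\mu^*$ have multilinear rank $(r_1,r_2,r_3)$. Then, on the same event,
\begin{equation}\label{eq:fast}
\frac{\|\hat\mu-\mu^*\|_F^2}{m_1m_2}
\le\frac{16\theta^2m_1m_2}{\pi_L^2}\Bigl(\sum_{k=1}^3\lambda_k\sqrt{r_k}\Bigr)^2 .
\end{equation}
In particular, if $\lambda_1,\lambda_2,\lambda_3\asymp\lambda_0$, then
\[
\frac{\|\hat\mu-\mu^*\|_F^2}{m_1m_2}\lesssim
\frac{\pi_U}{\pi_L^2}\,\frac{\max\{\alpha,\Delta_N\}^2\,(r_1+r_2+r_3)}{m}\log^2d .
\]
\end{theorem}

\citet[Theorem~5.6]{ww} assume that the ranks are bounded. In that case $r_1+r_2+r_3$ is at most a constant times $\min_k r_k$, so the last display gives their rate, again without $\mathcal R$.

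\begin{remark}\label{rem:min}
In place of \eqref{eq:fast}, the first display of their theorem asserts a bound of order
\[
\frac{m_1m_2}{\pi_L^2}\min\{\lambda_1^2r_1+\lambda_2^2r_2,\ \lambda_3^2r_3\}+\mathcal R .
\]
This fails when $\beta_3$ is small. Take a Gaussian kernel with $K(x,x)=1$, let $m_1=m_2=n$ and $\pi_{ij}=N_{ij}=\alpha=1$, and let all $\rho^*_{ij}$ equal one point mass. Then $Y=\mu^*$ has multilinear rank $(1,1,1)$ and $\|\mu^*\|_F=n$. Choose $\lambda=2/n$ and $\beta_3=1/n$. Since $\lambda_0\asymp(n^{-1}\log n)^{3/2}$, condition \eqref{eq:tuning} holds for any $c$ when $n$ is large. As $\|\mu_{(k)}\|_*\ge\|\mu\|_F$,
\[
Q(\mu)\ge\frac{(\|\mu\|_F-n)^2}{n^2}+\frac{2\|\mu\|_F}{n}=Q(0)+\frac{\|\mu\|_F^2}{n^2}.
\]
Hence $\hat\mu=0$ and the normalized error equals $1$, while the asserted bound tends to zero. By \eqref{eq:fast}, the assertion becomes true when the minimum is replaced by a sum.
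\end{remark}

\appendix

\section{Proof}

Throughout, put
\[
L=\pi_UM\ge\log d,\qquad
\tau=10\sqrt{L\log d}\ge1,\qquad
\sigma=3\sqrt{C_K/N}.
\]
We use three standard facts. The third is needed only for Theorem~\ref{thm:low}.

\begin{itemize}
\item \emph{Bounded differences} \citep{mcdiarmid}. If a function $F$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $\Pr(F>\EE F+b\sqrt{nu/2})\le e^{-u}$ for $u\ge0$.

\item \emph{Matrix Chernoff bound} \citep[Theorem~1.1]{tropp}. Let $G_j$ be independent positive semidefinite $n\times n$ matrices with $\|G_j\|\le R$, and let $\nu=\|\sum_j\EE G_j\|$. Then $\Pr(\|\sum_jG_j\|\ge t)\le n(e\nu/t)^{t/R}$ for $t>\nu$.

\item \emph{Mirsky's inequality} \citep{mirsky}. Matrices $B,B'$ of equal size satisfy $\sum_l|s_l(B)-s_l(B')|\le\|B-B'\|_*$.
\end{itemize}

\subsection{Proof of Theorems~\ref{thm:approx} and~\ref{thm:low}}

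\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We may assume $d>\kappa$, so that $c\log d\ge120\sqrt{C_K}$. Put $\gamma=m_1m_2(\lambda_1+\lambda_2)$. Condition \eqref{eq:tuning} gives $\gamma\ge(c\tau/10)\max\{N^{-1/2}\log d,\alpha\}$, and therefore
\begin{equation}\label{eq:gamma}
\gamma\ge4\sigma\tau,\qquad \theta\gamma\ge20\alpha\tau .
\end{equation}

Let $W_{ij}=T_{ij}(Y_{ij}-\mu^*_{ij})/\sigma$. Given $T$, the number $\sigma$ is fixed and these entries are independent and centered. We bound their size in the usual way \citep[cf.][]{gretton}. The variable $\|Y_{ij}-\mu^*_{ij}\|_\calH$ has second moment at most $C_K/N_{ij}$, and one sample changes it by at most $2\sqrt{C_K}/N_{ij}$. It therefore exceeds $\sqrt{C_K/N_{ij}}\,(1+\sqrt{2u})$ with probability at most $e^{-u}$. Since $(1+\sqrt{2u})^2/9\le1/4+u/2$, comparison with a standard exponential variable gives
\[
\EE\bigl[\exp(\|W_{ij}\|_\calH^2)\mid T\bigr]\le\int_0^\infty e^{1/4+u/2}e^{-u}\,du=2e^{1/4}<3 .
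\]
By Lemmas~\ref{lem:spectral} and~\ref{lem:scalar}, with probability at least $1-6d^{-4}-2/d\ge1-3/d$, we have $\|W_{(1)}\|,\|W_{(2)}\|\le\tau$ and \eqref{eq:scalar} holds. We work on this event.

Write $D=\hat\mu-\mu^*$ and $P(A)=m_1m_2\sum_k\lambda_k\|A_{(k)}\|_*$. The smaller of $\|D_{(1)}\|_*$ and $\|D_{(2)}\|_*$ is at most $P(D)/\gamma$. Expanding $Q(\hat\mu)\le Q(\mu^*)$ and using trace duality and \eqref{eq:gamma}, we get
\[
\|D\|_T^2+P(\hat\mu)-P(\mu^*)\le2\sigma\langle W,D\rangle\le\frac{2\sigma\tau}{\gamma}P(D)\le\frac12P(D).
\]
The entries of $D$ have norm at most $2\alpha$. Lemma~\ref{lem:hilbert}, \eqref{eq:gamma} and the last display now give, in turn,
\begin{equation}\label{eq:master}
\begin{split}
\frac{\pi_L}{2}\|D\|_F^2
&\le\|D\|_T^2+\frac{10\alpha\tau}{\gamma}P(D)
\le\theta\Bigl\{\|D\|_T^2+\frac12P(D)\Bigr\}\\
&\le\theta\bigl\{P(\mu^*)+P(D)-P(\hat\mu)\bigr\}.
\end{split}
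\end{equation}
By the triangle inequality, the right side is at most $2\theta P(\mu^*)$. This proves \eqref{eq:slow}. The second claim follows by substituting $\lambda_0$ and using $m_1m_2=mM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Apply Mirsky's inequality to $\mu^*_{(k)}$ and $-D_{(k)}$. Since $x+y-|x-y|=2\min\{x,y\}$,
\[
\|\mu^*_{(k)}\|_*+\|D_{(k)}\|_*-\|\hat\mu_{(k)}\|_*
\le2\sum_l\min\bigl\{s_l(\mu^*_{(k)}),s_l(D_{(k)})\bigr\}
\le2\sqrt{r_k}\,\|D\|_F .
\]
The last step is Cauchy--Schwarz, as only the terms $l\le r_k$ can be nonzero. Thus \eqref{eq:master} yields $\|D\|_F\le4\theta m_1m_2\pi_L^{-1}\sum_k\lambda_k\sqrt{r_k}$, which is \eqref{eq:fast}. Substituting $\lambda_0$ gives the second claim.
\end{proof}

\subsection{Auxiliary Lemmas}

The first lemma is used with entries in $\calH$ for the noise, and with entries in $\RR$ for random signs.

\begin{lemma}\label{lem:spectral}
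Let $W$ be a random $m_1\times m_2$ matrix with entries in a separable Hilbert space, such that $W_{ij}=0$ whenever $T_{ij}=0$. Suppose that, given $T$, the entries are independent, centered, and satisfy $\EE[\exp(\|W_{ij}\|^2)\mid T]\le3$. Then
\[
\Pr(\|W_{(k)}\|>\tau)\le3d^{-4},\qquad k=1,2 .
\]
\end{lemma}

\begin{proof}
By symmetry, take $k=1$. The number $n$ of observed entries in a given row or column satisfies $\EE e^n\le(1+2\pi_U)^M\le e^{2L}$, so $\Pr(n>7L)\le e^{-5L}\le d^{-5}$. Outside an event of probability at most $d^{-4}$, every row and column therefore has at most $7L$ observed entries. Condition on such a $T$.

Let $G_j=(\langle W_{ij},W_{i'j}\rangle)_{i,i'\le m_1}$ be the Gram matrix of column $j$. These matrices are independent and positive semidefinite, and $\|W_{(1)}\|^2=\|\sum_jG_j\|$. The matrix $\sum_j\EE G_j$ is diagonal, and by Jensen's inequality its entries are at most $7L\log3\le8L$. Moreover,
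\[
\EE e^{\tr G_j}\le3^{7L}\le e^{8L},
\qquad\text{so}\qquad
\Pr\bigl(\max_j\tr G_j>13L\bigr)\le de^{-5L}\le d^{-4}.
\]
Apply the matrix Chernoff bound to $G_j\mathbf 1\{\tr G_j\le13L\}\preceq G_j$, with $R=13L$, $\nu\le8L$ and $t=\tau^2=100L\log d$. Since $t\ge8e^2L$, the norm of the truncated sum exceeds $\tau^2$ with probability at most $de^{-t/R}=d^{1-100/13}\le d^{-4}$. Adding the three failure probabilities proves the lemma.
\end{proof}

The second lemma is the sampling inequality for real matrices. Let $\phi(x)=\min\{x^2,1\}$, which is $2$-Lipschitz.

\begin{lemma}\label{lem:scalar}
With probability at least $1-2/d$,
\begin{equation}\label{eq:scalar}
\sum_{i,j}(\pi_{ij}-T_{ij})\,\phi(B_{ij})\le5\tau\|B\|_*
\qquad\text{for all }B\in\RR^{m_1\times m_2}.
\end{equation}
\end{lemma}

\begin{proof}
The left side is at most $\min\{\|B\|_*^2,m_1m_2\}$, so \eqref{eq:scalar} is automatic unless $1\le\|B\|_*\le m_1m_2$. Let all suprema below range over the nuclear-norm ball of radius $m_1m_2$, and set
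\[
Z=\sup_B\Bigl\{\sum_{i,j}(\pi_{ij}-T_{ij})\phi(B_{ij})-4\tau\|B\|_*\Bigr\}\ge0 .
\]
If $Z\le1$, then \eqref{eq:scalar} holds, because $1\le\tau\|B\|_*$ in the remaining range. By Markov's inequality it suffices to show $\EE Z\le2/d$.

Let $T'$ be an independent copy of $T$, and let $\varepsilon_{ij}$ be independent uniform signs. By Jensen's inequality, replacing $\pi_{ij}$ with $T'_{ij}$ can only increase $\EE Z$. The array $(T'_{ij}-T_{ij})$ has the same law as $(\varepsilon_{ij}(T'_{ij}-T_{ij}))$. Splitting the supremum in two and writing $S_{ij}=\varepsilon_{ij}T_{ij}$, we obtain the first inequality in
\begin{equation}\label{eq:offset}
\EE Z\le2\,\EE\sup_B\Bigl\{\sum_{i,j}S_{ij}\phi(B_{ij})-2\tau\|B\|_*\Bigr\}
\le4\,\EE\sup_B\bigl\{\langle S,B\rangle-\tau\|B\|_*\bigr\}.
\end{equation}
For the second inequality, replace $\phi(B_{ij})$ with $2B_{ij}$ one observed entry at a time. To justify one such step, fix $T$ and the other signs, and let $h(B)$ collect all the other terms. Averaging over $\varepsilon_{ij}$ gives
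\begin{align*}
\EE\sup_B\{h(B)+\varepsilon_{ij}\phi(B_{ij})\}
&=\tfrac12\sup_{B,B'}\{h(B)+h(B')+\phi(B_{ij})-\phi(B'_{ij})\}\\
&\le\tfrac12\sup_{B,B'}\{h(B)+h(B')+2|B_{ij}-B'_{ij}|\}\\
&=\EE\sup_B\{h(B)+2\varepsilon_{ij}B_{ij}\},
\end{align*}
where the symmetry between $B$ and $B'$ removes the absolute value.

By trace duality, the last supremum in \eqref{eq:offset} equals $m_1m_2(\|S\|-\tau)_+$. We always have $\|S\|\le\sqrt{m_1m_2}\le d/2$, and Lemma~\ref{lem:spectral} applies to $S$ because $e<3$. Hence $\EE Z\le d^2\cdot(d/2)\cdot3d^{-4}\le2/d$.
\end{proof}

The last lemma passes to entries in $\calH$ at no further cost in probability.

\begin{lemma}\label{lem:hilbert}
Suppose that \eqref{eq:scalar} holds. If $a>0$ and $A\in\calH^{m_1\times m_2}$ satisfies $\max_{i,j}\|A_{ij}\|_\calH\le a$, then
\[
\frac{\pi_L}{2}\|A\|_F^2\le\|A\|_T^2+5a\tau\|A_{(k)}\|_*,\qquad k=1,2 .
\]
\end{lemma}

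\begin{proof}
By scaling and symmetry, take $a=1$ and $k=1$. Keep $T$ and $A$ fixed. Let $g$ be a standard Gaussian vector in the finite-dimensional span $V$ of the entries of $A$, and set $B_{ij}=\langle A_{ij},g\rangle_\calH$. Then $B_{ij}$ has the law of $\|A_{ij}\|_\calH\,z$, where $z$ is standard normal. We have $\phi(tz)\ge t^2\phi(z)$ for $0\le t\le1$, and integration by parts gives $\EE\phi(z)=1-\sqrt{2/(\pi e)}>1/2$. Therefore
\[
\tfrac12\|A_{ij}\|_\calH^2\le\EE_g\,\phi(B_{ij})\le\|A_{ij}\|_\calH^2 .
\]
A singular value decomposition of $A_{(1)}$ reads $A_{ij}=\sum_ls_lu_l(i)v_l(j)$, with unit vectors $u_l\in\RR^{m_1}$ and $v_l\in V^{m_2}$. Thus $B=\sum_ls_lu_lw_l^\top$, where $w_l(j)=\langle v_l(j),g\rangle_\calH$ and $\EE_g\|w_l\|_2^2=1$. It follows that
\[
\EE_g\|B\|_*\le\sum_ls_l\,\EE_g\|w_l\|_2\le\|A_{(1)}\|_* .
\]
Inequality \eqref{eq:scalar} holds for $B$ for every value of $g$. Averaging it over $g$ gives
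\[
\frac{\pi_L}{2}\|A\|_F^2
\le\sum_{i,j}\pi_{ij}\,\EE_g\phi(B_{ij})
\le\sum_{i,j}T_{ij}\,\EE_g\phi(B_{ij})+5\tau\,\EE_g\|B\|_*
\le\|A\|_T^2+5\tau\|A_{(1)}\|_* . \qedhere
\]
\end{proof}

\end{document}
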